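# A Short Proof of the Regularity of Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vuckovic, Baratin and Tachet des Combes (2021) model self-attention as a map on probability measures. Their main theorem asserts that this map is Lipschitz in the 1-Wasserstein distance on compact domains, with an explicit constant. We derive the Lipschitz property from one identity and the product rule, under the same hypotheses. The constant as printed is not always valid. Our argument gives a dimension-free constant that is attained, and it recovers the printed one for exactly those parameter values at which the printed one is true. The same idea corrects their second theorem, on Gaussian attention in unbounded domains.

## 1. Introduction

A Lipschitz estimate for attention bounds the change in the output of a layer by the change in its input. To compare inputs of different lengths, Vuckovic et al. (2021) replace a sequence by its empirical measure and self-attention by a map $\mathbf A$ on measures. Their main theorem (Section 5.1 there) states that on a compact convex subset of $\mathbb R^d$, the Lipschitz constant of $\mathbf A$ satisfies

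$$\tau(\mathbf A)\le d\,S\,\tau(L).\tag{1}$$

Here $\tau(L)$ is the Lipschitz constant of the key-value lookup. The number $S$, which they call $\tau(\Psi_G)$, is an explicit measure of the variation of the attention weights. Their proof factors $\mathbf A$ into three operators, bounds each in its own proposition, and assembles the bounds with a three-part lemma.

Inequality (1) cannot be proved as it stands. With constant weights and the identity lookup we have $S=0$, yet $\mathbf A$ fixes every Dirac measure, so $\tau(\mathbf A)\ge1$. Under the same hypotheses, we prove

$$\tau(\mathbf A)\le(1+S)\,\tau(L),$$

and we show that equality occurs for every $d$ and $S$. It follows that (1) is valid precisely when $(d-1)S\ge1$. In dimension $d\ge2$, this condition excludes only weight functions of small oscillation.

The proof does not factor $\mathbf A$. An attention output is a weighted mean, and we compare two outputs by centring the values at one of them. This leaves a single function to estimate, and it handles the query and the keys together.

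Section 2 discusses earlier work, and Sections 3 and 4 fix the notation and the model. Section 5 contains the main proof, the unbounded case and the optimality results. Section 6 gives some consequences.

## 2. Related Work

Attention was introduced by Bahdanau et al. (2015) and is the main component of the Transformer (Vaswani et al., 2017). Kim et al. (2021) used Jacobians to show that dot-product attention is not globally Lipschitz. They also showed that a Gaussian variant on $N$ tokens has Lipschitz constant $O(\log N)$ in the $\infty$-norm.

Correct Wasserstein estimates on bounded sets are known for dot-product attention. See Geshkovski et al. (2023, Lemma 6.5), Castin et al. (2024), Kawata and Suzuki (2026, Lemma 9) and Herty and Liu (2026, Lemma 3.1). The usual route is to bound the dependence on the query, often by differentiating, and then to bound the dependence on the measure by perturbing the numerator and the denominator in turn. Tang et al. (2026, Theorem 2) treat a fixed query through the Lipschitz constant of an auxiliary function, which is close in spirit to our argument. For general Lipschitz weights, the nearest result is the stability theorem of Sprungk (2020) for Bayesian posteriors. It treats the likelihood and the prior separately, and its bound for the prior is quadratic in the Lipschitz constant of the likelihood.

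Our ingredients are classical. The centring identity is standard for Boltzmann–Gibbs transformations (Del Moral, 2004), and our last step is the usual comparison of image measures from mean-field theory (Dobrushin, 1979). What we add is the observation that centring the attention output itself gives the whole theorem, with an exact constant. It requires no derivatives, no estimate on the difference of two normalizers and no composition lemmas. In the unbounded case we also borrow a covering argument of the kind used for flocking models by Karper et al. (2013).

## 3. Preliminaries

### 3.1 Attention

Let $E\subset\mathbb R^d$ be a closed convex set with more than one point. An **interaction potential** is a measurable function $G:E\times E\to(0,\infty)$. For a query $q$, keys $K=(k_i)_{i\le N}$ and values $V=(v_i)_{i\le N}$, set

$$\mathrm{Attention}(q,K,V)=\frac{\sum_iG(q,k_i)\,v_i}{\sum_iG(q,k_i)}.$$

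### 3.2 Markov Kernels

Let $\mathcal P_1(E)$ be the set of probability measures on $E$ with finite first moment. We write $\mu(f)=\int f\,d\mu$, and $m(K)=\frac1N\sum_i\delta_{k_i}$ for the empirical measure of $K$. A Markov kernel $M$ acts on measures by $\mu M=\int M(x,\cdot)\,\mu(dx)$.

## 4. Modelling Attention

We recall the model of Vuckovic et al. (2021). A **lookup kernel** is a Markov kernel $L$ with $L(y,\cdot)\in\mathcal P_1(E)$. It is **deterministic** if $L(y,\cdot)=\delta_{\ell(y)}$ for a function $\ell$. Their **attention kernel** reweights $\mu$ by $G(x,\cdot)$, applies $L$, and replaces the result by the Dirac measure at its mean. Explicitly, $\mathbf A_\mu(x,\cdot)=\delta_{T_\mu(x)}$, where

$$T_\mu(x)=\frac{\int G(x,y)\,v(y)\,\mu(dy)}{\int G(x,y)\,\mu(dy)},\qquad v(y)=\int z\,L(y,dz).\tag{2}$$

Self-attention is the map $\mathbf A:\mu\mapsto\mu\mathbf A_\mu$, so that $(\mu\mathbf A_\mu)(f)=\mu(f\circ T_\mu)$. For a deterministic lookup with $v_i=\ell(k_i)$, we have $T_{m(K)}(q)=\mathrm{Attention}(q,K,V)$.

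## 5. Regularity of Attention

**Background.** Fix any norm $\|\cdot\|$ on $\mathbb R^d$. Vuckovic et al. use the $\ell_1$ norm. The **1-Wasserstein distance**, and the **contraction coefficient** of a map $\Phi$ on measures, are

$$\mathbb W_1(\mu,\nu)=\sup_{\|f\|_{Lip}\le1}|\mu(f)-\nu(f)|,\qquad \tau(\Phi)=\sup_{\mu\ne\nu}\frac{\mathbb W_1(\Phi(\mu),\Phi(\nu))}{\mathbb W_1(\mu,\nu)}.$$

In particular $\mathbb W_1(\delta_x,\delta_y)=\|x-y\|$. Composing a vector-valued function $h$ with linear functionals of norm one gives

$$\|(\mu-\nu)(h)\|\le\|h\|_{Lip}\,\mathbb W_1(\mu,\nu).\tag{3}$$

### 5.1 Lipschitz Contractions: Bounded Case

**Theorem 1.** *Let $E$ be compact and convex with diameter $D$, and let $\tau(L)<\infty$. Suppose that $G\ge\epsilon>0$ and that*

$$a:=\sup_y\|G(\cdot,y)\|_{Lip}<\infty,\qquad b:=\sup_x\|G(x,\cdot)\|_{Lip}<\infty.$$

*Put $\alpha=aD/\epsilon$ and $\beta=bD/\epsilon$. Then*

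$$\tau(\mathbf A)\le(1+\alpha+2\beta)\,\tau(L).$$

**Proof.** Let $\lambda=\tau(L)$. By (3), $\|v(y)-v(y')\|\le\mathbb W_1(\delta_yL,\delta_{y'}L)\le\lambda\|y-y'\|$. Fix $\mu,\nu\in\mathcal P_1(E)$ and $x,x'\in E$, and set

$$Z=\mu(G(x,\cdot)),\qquad h_q(y)=G(q,y)\,\big(v(y)-T_\nu(x')\big).$$

By (2) we have $\nu(h_{x'})=0$, and so

$$Z\,\big(T_\mu(x)-T_\nu(x')\big)=\mu(h_x)=\nu(h_x-h_{x'})+(\mu-\nu)(h_x).\tag{4}$$

A $k$-Lipschitz function on $E$ stays within $kD$ of any of its averages. Hence $\|v(y)-T_\nu(x')\|\le\lambda D$ and $G(x,y)\le Z+bD$ for all $y$. These bounds and the product rule give

$$\|h_x(y)-h_{x'}(y)\|\le\lambda aD\,\|x-x'\|,\qquad\|h_x\|_{Lip}\le(Z+bD)\lambda+b\lambda D.$$

Insert these in (4), use (3), and divide by $Z\ge\epsilon$:

$$\|T_\mu(x)-T_\nu(x')\|\le\lambda\alpha\,\|x-x'\|+\lambda(1+2\beta)\,\mathbb W_1(\mu,\nu).\tag{5}$$

Finally, for 1-Lipschitz $f$,

$$(\mu\mathbf A_\mu-\nu\mathbf A_\nu)(f)=(\mu-\nu)(f\circ T_\mu)+\nu(f\circ T_\mu-f\circ T_\nu).$$

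By (5) with equal measures, the first term is at most $\lambda\alpha\,\mathbb W_1(\mu,\nu)$ in absolute value. By (5) with equal points, the second is at most $\lambda(1+2\beta)\,\mathbb W_1(\mu,\nu)$. ∎

In this notation, the constant in (1) is $S=2(\alpha+\beta)$. We now read off the original statement.

**Corollary 2.** *Under the hypotheses of Theorem 1, $\tau(\mathbf A)\le(1+S)\,\tau(L)$. Hence (1) holds whenever $(d-1)S\ge1$, and in particular whenever*

$$d\ge2\quad\text{and}\quad\frac{\max G}{\min G}\ge1+\frac1{2(d-1)}.$$

*For a deterministic lookup, $\tau(L)=\|\ell\|_{Lip}$.*

**Proof.** We have $\alpha+2\beta\le S$, and $1+S\le dS$ is equivalent to $(d-1)S\ge1$. Since $\max G-\min G\le(a+b)D$, we also have $S\ge2(\max G/\min G-1)$. For the last claim, $\mu L(f)=\mu(f\circ\ell)$ gives $\tau(L)\le\|\ell\|_{Lip}$, and Dirac measures give the reverse inequality. ∎

The restriction on $(d,S)$ cannot be weakened.

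**Proposition 3.** *Use the $\ell_1$ or the $\ell_2$ norm. For every $d\ge1$ and $S\ge0$, there are $E,G,L$ as in Theorem 1, with this value of $S$, such that $\tau(L)=1$ and $\tau(\mathbf A)=1+S$. Thus (1) has a counterexample whenever $(d-1)S<1$.*

**Proof.** Let $E$ be the closed ball of radius $\frac12$ centred at $\frac12e_1$. Take $\ell(y)=y$ and $G(x,y)=1+\beta y_1$ with $\beta=S/2$. Then $D=\epsilon=1$, $a=0$ and $b=\beta$.

For $p\in(0,1)$ and $t\in[0,1]$, put $\mu_t=(1-p)\delta_0+p\delta_{te_1}$. Then $\mathbb W_1(\mu_1,\mu_t)=p(1-t)$, and $\mathbf A$ sends $\mu_t$ to the Dirac measure at

$$\frac{pt(1+\beta t)}{1+p\beta t}\,e_1.$$

Fix $t<1$ and let $p\to0$. This gives

$$\tau(\mathbf A)\ge\frac{(1+\beta)-t(1+\beta t)}{1-t}=1+\beta(1+t).$$

Now let $t\to1$. Corollary 2 supplies the matching upper bound. ∎

**Remark 4.** The discrepancy comes from the first proposition of Appendix B in Vuckovic et al. (2021). Its proof bounds $|\mu(Gf)-\nu(Gf)|$ by $\|f\|_\infty|\mu(G)-\nu(G)|$. This omits the variation of $f$, which is responsible for the additive 1 in Theorem 1.

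### 5.2 Lipschitz Contractions: Unbounded Case

The second theorem of Vuckovic et al. (2021, Section 5.2) concerns the Gaussian potential and sequences of lengths $N$ and $M$. It states a constant that is polynomial in $d$ and of order $\sqrt{\ln\min(N,M)}$ in the lengths. Centring gives the following larger bound, and Proposition 6 shows that both increases are necessary.

**Theorem 5.** *Let $E=\mathbb R^d$ with the $\ell_1$ or the $\ell_2$ norm, let $G(x,y)=\exp(-\|x-y\|_2^2)$, and let $\tau(L)<\infty$. If $\mu$ and $\nu$ are empirical measures of $N$ and $M$ points, then*

$$\mathbb W_1(\mu\mathbf A_\mu,\nu\mathbf A_\nu)\le C^d\,\tau(L)\,\big(1+\ln\min(N,M)\big)\,\mathbb W_1(\mu,\nu),$$

*where $C$ is an absolute constant.*

**Optimality of the estimate.** In the setting of Theorem 5, take $\ell(y)=y$. Let $\tau_{d,N}$ be the Lipschitz constant of $\mathbf A$ on empirical measures of $N$ points.

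**Proposition 6.** *We have $\tau_{1,n+1}\ge\frac12\ln n$ for $n\ge9$, and $\tau_{d,2^d+1}\ge\frac14(1.13)^d$ for $d\ge1$.*

Both results are proved in Appendix A.

## 6. Applications of Regularity

In this section we assume the hypotheses of Theorem 1 and a deterministic lookup $\ell$.

**Cross-attention.** Let $K,K'$ be sequences of keys of any lengths, with values $V=\ell(K)$ and $V'=\ell(K')$. Inequality (5) reads

$$\|\mathrm{Attention}(q,K,V)-\mathrm{Attention}(q',K',V')\|\le\|\ell\|_{Lip}\Big(\alpha\|q-q'\|+(1+2\beta)\,\mathbb W_1(m(K),m(K'))\Big).$$

Take $K=K'$ and compute the constants in $\ell_1$. The Euclidean Lipschitz constant in the query is then at most $\sqrt d\,\alpha\|\ell\|_{Lip}$. This improves the corresponding corollary of Vuckovic et al. (2021) by a factor of $2d$.

**Infinite depth.** Fixed-point arguments for weight-tied networks ask for $\tau(\mathbf A)<1$. Since $\mathbf A$ sends $\delta_x$ to $\delta_{\ell(x)}$, we have

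$$\|\ell\|_{Lip}\le\tau(\mathbf A)\le(1+\alpha+2\beta)\,\|\ell\|_{Lip}.$$

A sufficiently contractive lookup therefore makes $\mathbf A$ a contraction. With the identity lookup, no choice of domain or potential does.

## 7. Conclusion

The regularity of attention on compact domains follows from identity (4) and the product rule. The resulting constant does not depend on the dimension. It also determines the exact range of validity of the original estimate.

## Appendix A. Proofs From Section 5.2

This appendix is not needed for Theorem 1. Write $|\cdot|$ for the Euclidean norm, and set $Z_\eta(x)=\int e^{-|x-y|^2}\eta(dy)$.

**Lemma 7.** *Let $\eta$ be a finitely supported probability measure, and write $r=|x-y|$. Then, for every $x$ and every $y$ respectively,*

$$\text{(i)}\ \int\frac{r^2e^{-r^2}}{Z_\eta(x)}\,\eta(dy)\le\ln\frac1{Z_\eta(x)},\qquad\text{(ii)}\ \int\frac{e^{-r^2/2}}{Z_\eta(x)}\,\eta(dx)\le(4e)^d.$$

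**Proof.** Under the probability measure $e^{-r^2}\eta(dy)/Z_\eta(x)$, the mean of $e^{r^2}$ is $1/Z_\eta(x)$. Jensen's inequality gives (i).

For (ii), partition $\mathbb R^d$ into half-open unit cubes $Q$ with vertices in $y+\mathbb Z^d$. On $Q$ we have $Z_\eta\ge e^{-d}\eta(Q)$. The integral is therefore at most

$$e^d\sum_Q\sup_{x\in Q}e^{-r^2/2}=e^d\Big(2\sum_{k\ge0}e^{-k^2/2}\Big)^d\le(4e)^d.\qquad∎$$

**Proof of Theorem 5.** As before, $v$ is $\tau(L)$-Lipschitz. Passing between $\ell_1$ and $\ell_2$ costs a total factor of at most $d$, and $T_\mu$ is linear in $v$. We may therefore use the Euclidean norm and assume that $v$ is 1-Lipschitz. Assume also that $N\le M$, and put $W=\mathbb W_1(\mu,\nu)$ and $R=\sqrt{1+\ln(2N)}$.

Kantorovich–Rubinstein duality (Villani, 2009, Chapters 5 and 6) provides a coupling $\pi$ of $\mu$ and $\nu$ with $\int|x-x'|\,d\pi=W$. For $(x,x')$ in its support, write

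$$Z=Z_\mu(x),\quad Z'=Z_\nu(x'),\quad u=T_\mu(x)-v(x),\quad u'=T_\nu(x')-v(x').$$

Then

$$\mathbb W_1(\mu\mathbf A_\mu,\nu\mathbf A_\nu)\le\int|T_\mu(x)-T_\nu(x')|\,d\pi\le W+\int|u-u'|\,d\pi.\tag{6}$$

Lemma 7(i) and the Cauchy–Schwarz inequality give $|u|^2\le\ln(1/Z)$ and $|u'|^2\le\ln(1/Z')$.

Let $\rho(x)$ be the mean distance over which $\pi$ moves the mass at $x$. Set $s=|x-x'|+2\rho(x)$, so that $\int s\,d\pi=3W$. The mass at $x$ is at least $1/N$. By Markov's inequality, at least half of it lands within $2\rho(x)$ of $x$, and hence within $s$ of $x'$. Thus

$$Z\ge\frac1N,\qquad Z'\ge\frac{e^{-s^2}}{2N}.$$

*Pairs with $s\ge1$.* Here $|u|,|u'|\le Rs$. These pairs contribute at most $6RW$ to the last integral in (6).

*Pairs with $s<1$.* Here $\ln(1/Z)$ and $\ln(1/Z')$ are at most $R^2$. For a second pair $(y,y')$, put

$$r=|x-y|,\qquad g=e^{-r^2},\qquad w=v(y)-v(x),$$

and define $r',g',w'$ in the same way from $x',y'$. Both $|r-r'|$ and $|w-w'|$ are at most $\Delta:=|x-x'|+|y-y'|$.

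We centre at $c=u'$ if $Z\ge Z'$, and at $c=u$ otherwise. In both cases $|c|\le R$ and

$$\max(Z,Z')\,(u-u')=\int\big[g(w-c)-g'(w'-c)\big]\,\pi(dy,dy').$$

Suppose that $t=r'-r\ge0$. Then

$$0\le g-g'\le g\min(1,2rt+t^2)\le(2r+1)\,g\,\Delta.$$

The integrand equals $g'(w-w')+(g-g')(w-c)$, and $|w|\le r$. Its norm is therefore at most $\Delta\,\phi(r)$, where

$$\phi(r)=\big[1+(2r+1)(r+R)\big]e^{-r^2}.$$

If $r'<r$, the symmetric argument gives the bound $\Delta\,\phi(r')$. Hence

$$|u-u'|\le\int\big(|x-x'|+|y-y'|\big)\Big(\frac{\phi(r)}Z+\frac{\phi(r')}{Z'}\Big)\,\pi(dy,dy').\tag{7}$$

We integrate (7) over the pairs $(x,x')$ with $s<1$.

- For the term containing $|x-x'|$, integrate in $(y,y')$ first. By Lemma 7(i), each fraction has integral at most $1+2R(2R+1)\le7R^2$. This term contributes at most $14R^2W$.
- For the term containing $|y-y'|$, integrate in $(x,x')$ first. We have $\phi(r)\le R(2r^2+3r+2)e^{-r^2}\le6Re^{-r^2/2}$. By Lemma 7(ii), this term contributes at most $12R(4e)^dW$.

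The right side of (6) is thus at most $\big(1+6R+14R^2+12R(4e)^d\big)W$. Since $1\le R^2\le2(1+\ln N)$, the theorem follows. ∎

**Proof of Proposition 6.** In each example, one of the $N$ points is at $te_1$ and the others are fixed. Let $F(t)$ be the sum of the first coordinates of the $N$ outputs. Changing the parameter from $0$ to $t$ moves the input measure by $|t|/N$, and moves the output measure by at least $|F(t)-F(0)|/N$. Hence $\tau_{d,N}\ge F'(0)$.

*Dependence on the length.* We use two unbalanced clusters, as Castin et al. (2024) do for dot-product attention. Let $d=1$ and place $n$ fixed points at $z=\sqrt{\ln n}$. With $g=e^{-(z-t)^2}$, we have

$$F(t)=(n+1)z-(p+nq)(z-t),\qquad p=\frac1{1+ng},\qquad q=\frac g{n+g}.$$

At $t=0$ we find $p=\frac12$, $p'=-z/2$ and $q'\le2z/n^2$. For $n\ge9$, this gives

$$F'(0)\ge\frac12+\frac{\ln n}2-\frac{2\ln n}n\ge\frac{\ln n}2.$$

*Dependence on the dimension.* Place the fixed points at the vertices $z\in\{\pm\frac12\}^d$. At $t=0$, each vertex gives the moving point the weight

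$$p=\frac{e^{-d/4}}{(1+e^{-1})^d+e^{-d/4}}\ge\frac12\Big(\frac{e^{-1/4}}{1+e^{-1}}\Big)^d.$$

Let $o_z(t)$ be the first coordinate of the output at $z$. Since $|o_z(0)|\le\frac12$, differentiating gives $o_z'(0)=p\,(1-2z_1o_z(0))\ge p/2$. The first coordinate of the moving point's own output has derivative $(1+2^{d-1}e^{-d/4})/(1+2^de^{-d/4})>0$. Therefore

$$F'(0)\ge2^{d-1}p\ge\frac14\Big(\frac{2e^{-1/4}}{1+e^{-1}}\Big)^d\ge\frac14(1.13)^d.\qquad∎$$
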